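# When Does Sequential Exogeneity Reduce to a Finite Conic Program? Binary Choice Panels with Discrete Covariates

Claude

*Autonomous unpublished manuscript*

**Abstract.** We study binary choice panel models with fixed effects, finitely supported covariates, and sequentially exogenous errors of unspecified distribution. With two periods, one explicit second-order cone program decides whether a coefficient belongs to the sharp identified set. With three or more periods, if every path through a common set of covariate values is allowed and the index is not constant on that set, no semidefinite program of any size represents the model's distributions exactly. If the index is constant, a representation exists, and the least possible size of its largest matrix is $2^{T-2}+1$. Near regular distributions with no covariate effect, finitely many linear inequalities in first differences are sharp for every $T$. They imply that any finite union of open polyhedral cones can be the identified set of a two-period model.

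**Keywords:** feedback; nonlinear panel models; partial identification; semidefinite programming.
**JEL:** C14, C23, C25, C61.

## 1 Introduction

### 1.1 Motivation and approach

Under conditional stationarity, the observable content of the binary choice panel model is a finite list of linear inequalities (Manski, 1987). That restriction excludes feedback from outcomes to later covariates. Sequential exogeneity permits it.

Botosaru, Loh, and Muris (2026), henceforth BLM, characterize the identified set under sequential exogeneity as the zero set of an adversarial discrepancy function (ADF). They enclose the ADF by column-and-row generation. Each iteration calls for a bilinear global optimization, and convergence is not guaranteed. Another of their specifications, with dependence between the fixed effect and the errors, collapses to a single linear program.

We ask whether sequential exogeneity also collapses to a single program, perhaps over a richer cone. The answer changes between two periods and three.

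The approach is to fix the response probability as a function of the index. The remaining restrictions are then linear, with one equation per covariate history, and their extreme solutions are binary trees. With two periods, the trees that matter trace conic sections. With three, feedback produces a cubic surface whose convex hull semidefinite programming cannot describe.

### 1.2 Contributions

All results assume finite covariate support.

The first contribution is an explicit description of the two-period model (Theorem 1). A distribution is compatible with a coefficient exactly when it satisfies Manski's inequalities after certain transfers between pairs of covariate paths are removed. Each transfer obeys one three-dimensional cone constraint. Time effects are allowed.

The second is a set of linear inequalities that are valid for every $T$ and sharp near regular distributions with no covariate effect (Theorem 2). With two periods, they require *some* covariate move to explain the change in the mean outcome, whereas Manski's inequalities restrict *every* move. The identified set can therefore be disconnected, and deciding whether it is empty is NP-hard when the number of covariates may grow (Corollary 1).

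The third, and the main result, determines the smallest matrix size needed to represent the model, for every $T$ and every coefficient, when the covariate support is a product of identical sets (Theorem 3). Linear programs never suffice, and second-order cone programs suffice only for $T=2$. For $T\ge3$ and a nonconstant index, no semidefinite program suffices, even with one binary covariate.

### 1.3 Related literature

**Identification.** Chernozhukov, Fernández-Val, Hahn, and Newey (2013) study the restriction used here and bound average effects. Results for the coefficient use a special regressor (Honoré and Lewbel, 2002) or a parametric error distribution (Arellano and Carrasco, 2003; Bonhomme, Dano, and Graham, 2023). The closest work is BLM, whose mixture representation is our Lemma 1. The inequalities of Theorem 2 are one-sided analogs of the moments of Arellano and Bond (1991).

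**Computation.** Fixed effects logit models lead to univariate moment problems, which are semidefinite (Dobronyi, Gu, and Kim, 2021; Davezies, D'Haultfœuille, and Laage, 2021). Bei, Chesher, and Rosen (2026) give support function characterizations under strict exogeneity and a known error distribution. We know of no earlier proof that a standard panel model lacks a semidefinite representation.

The tools come from convex algebraic geometry. Averkov (2019), extending Fawzi (2019), bounds matrix sizes for moment cones. Scheiderer (2018) found the first convex semialgebraic sets without semidefinite representations. Bodirsky, Kummer, and Thom (2022) relate representability to sums of squares with fractional exponents. The face that we use has dimension seven, below that of the examples in the last two papers, so Lemma 3 combines their methods with a separate obstruction.

### 1.4 Notation

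We identify measures on a finite set with vectors and write $\delta_z$ for a unit mass at $z$. The history of a path $x$ through period $t$ is $x^t$, and $|h|$ is the length of a history $h$. We write $M\succeq0$ when $M$ is positive semidefinite.

## 2 Model

For $t=1,\dots,T$, with $T\ge2$ and $\beta\in\mathbb R^k$, let
$$Y_t=\mathbb 1\{X_t'\beta+A-V_t\ge0\}.$$

**Assumption 1.** The covariate path $X$ takes values in a finite set $\mathcal X$.

**Assumption 2.** $V_t\mid(A,X^t)\overset d=V_1\mid(A,X_1)$ for $t=2,\dots,T$.

The covariates may include time dummies. A *cell* is a point of $\mathcal Z=\{0,1\}^T\times\mathcal X$. Let $\mathcal M_\beta$ be the set of distributions of $(Y,X)$ that the model generates at $\beta$, and let $\mathcal C_\beta$ be the cone that it generates. For an observed distribution $\mu^*$, the identified set and the ADF are
$$\Theta_I=\{\beta:\mu^*\in\mathcal M_\beta\},\qquad \mathsf T(\beta)=\min_{\mu\in\mathcal M_\beta}\sum_{z}\bigl(\mu^*(z)-\mu(z)\bigr)_+ .$$

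For a history $h=x^t$, write $s(h)=x_t'\beta$. A *component* is a vector $p\in\mathbb R_+^{\mathcal Z}$, supported on one value of $x_1$, such that for some nondecreasing $F:\mathbb R\to[0,1]$,
$$e_h(p)\equiv\sum_{(y,x):\,x^t=h}\bigl(y_t-F(s(h))\bigr)\,p(y,x)=0\quad\text{for all $t$ and all $h$ of length $t$}.\tag{1}$$
For example, the distribution of $(Y,X)$ given $(A,X_1)$ is a component.

**Lemma 1** (BLM, Appendices SD.2 and OAB.1). *Under Assumptions 1 and 2, $\mathcal M_\beta$ is compact and convex, and $\mathcal C_\beta$ consists of the finite sums of components.*

For fixed $F$, let $P_h$ be the cone of nonnegative vectors on the cells extending $h$ that satisfy (1) at $h$ and at all its extensions.

**Lemma 2** (Binary trees). *If $|h|=T$, then $P_h$ is generated by the vectors $(1-r)\delta_{z^0}+r\delta_{z^1}$, where $r=F(s(h))$ and $z^i$ is a cell on path $h$ with $y_T=i$. If $|h|<T$, let $G$ collect generators of the cones of the immediate successors of $h$. Then $P_h$ is generated by the $g\in G$ with $e_h(g)=0$, together with*
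$$e_h(g)\,\tilde g-e_h(\tilde g)\,g,\qquad g,\tilde g\in G,\quad e_h(g)\ge0\ge e_h(\tilde g).$$

*Proof.* See Appendix A.

## 3 Identification

### 3.1 Two periods

Let $T=2$, and write $[y_1y_2]$ for a unit mass at that outcome on a given path. Let $\mathcal R_\beta$ be the cone of nonnegative $\rho$ that satisfy Manski's inequalities. That is, $\rho(01,x)\ge\rho(10,x)$ when $x_2'\beta\ge x_1'\beta$, and the reverse inequality holds when $x_2'\beta\le x_1'\beta$.

Feedback lets units with $Y_1=1$ select into one path, a *source*, and units with $Y_1=0$ into another, a *sink*. There are four types of each.

| Type | Source level | $b$ | $a$ | Sink level | $\tilde b$ | $\tilde a$ |
|---|---|---|---|---|---|---|
| 1 | $0$ | $[10]$ | $[11]$ | $0$ | $[01]$ | $[00]$ |
| 2 | $-1$ | $[10]$ | $[10]$ | $+1$ | $[01]$ | $[01]$ |
| 3 | $+1$ | $[11]$ | $[11]$ | $-1$ | $[00]$ | $[00]$ |
| 4 | $0$ | $[10]$ | $[10]+[01]$ | $0$ | $[01]$ | $[10]+[01]$ |

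A *link* consists of a source on a path $x$ and a sink on a path $\tilde x\ne x$ with $\tilde x_1=x_1$, not both of type 4. We require that some nondecreasing function send $x_1'\beta$ to $0$, $x_2'\beta$ to the source level, and $\tilde x_2'\beta$ to the sink level.

For a link $i$, set $c_i=b_i+\tilde b_i$. Add $\tilde a_i$ to $c_i$ if the source has type 4, and add $a_i$ if the sink has type 4.

**Theorem 1** (Two periods). *Under Assumptions 1 and 2 with $T=2$, a distribution $\mu$ belongs to $\mathcal M_\beta$ if and only if there are $\alpha_i,\tilde\alpha_i,\lambda_i\ge0$, one triple per link, such that*
$$\mu-\sum_i\bigl(\alpha_ia_i+\lambda_ic_i+\tilde\alpha_i\tilde a_i\bigr)\in\mathcal R_\beta,\qquad \lambda_i^2\le\alpha_i\tilde\alpha_i .\tag{2}$$

*Proof.* See Appendix A.

Thus $\mathsf T(\beta)$ is the value of one second-order cone program with at most $15|\mathcal X|^2$ cones. Some implications can be checked by hand. Fix $x_1$, and split the event $\{X_1=x_1\}$ into $E_-$, where $X_2'\beta\le x_1'\beta$, and its complement $E_+$. Define
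$$f=\mathbb E[(Y_2-Y_1)\mathbb 1_{E_-}],\qquad m=\Pr(Y_1=1,E_+),\qquad n=\Pr(Y_2=0,E_-).$$
Conditional stationarity implies $f\le0$. Feedback relaxes this bound by a limited amount.

**Proposition 1.** *Under Assumptions 1 and 2 with $T=2$, we have $f\le m$ and $f\le\sqrt{n(m-f)}$.*

*Proof.* See Appendix A.

### 3.2 Weak effects

For any $T$, define the *drift* of $\mu$ at a history $h$ of length $t<T$ by
$$(D\mu)(h)=\sum_{(y,x):\,x^t=h}(y_{t+1}-y_t)\,\mu(y,x).$$
Call $(y,x)$ a *threshold cell* if $y_t>y_r$ implies $x_t'\beta>x_r'\beta$. Let $\mathcal K_\beta$ be the cone of nonnegative vectors on threshold cells, and consider the condition
$$D\mu\in D\mathcal K_\beta.\tag{3}$$
This is a finite system of linear inequalities. By Farkas' lemma, it says that $\sum_{t<T}w(X^t)(Y_{t+1}-Y_t)$ has nonnegative mean whenever the instruments $w$ make that sum nonnegative on every threshold cell.

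Call $\mu^0$ a *regular null distribution* if the model generates it at $\beta=0$, every initial value $x_1$ has positive probability, and the following hold given each $X_1=x_1$:

- $\Pr(Y_1=1\mid A,X_1)$ is nondegenerate.
- Almost surely, every cell starting at $x_1$ has positive probability given $A$.

One example has independent standard normal $A,V_1,\dots,V_T$ and an independent uniform $X$.

**Theorem 2** (Weak effects). *Let Assumptions 1 and 2 hold.*

*(a) Every $\mu\in\mathcal M_\beta$ satisfies (3).*

*(b) Every regular null distribution has a neighborhood in the probability simplex on which, for all $\beta$, (3) is equivalent to $\mu\in\mathcal M_\beta$.*

*Proof.* See Appendix A.

Under conditional stationarity, the identified set is a single *open polyhedral cone*, meaning a set defined by finitely many inequalities $a'\beta>0$. Under sequential exogeneity, it can be any finite union of such cones.

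**Corollary 1.** *Let Assumptions 1 and 2 define the model.*

*(a) If $T=2$ and $\mu^*$ lies in a neighborhood from Theorem 2(b), then, with $d=D\mu^*$,*
$$\Theta_I=\bigcap_{x_1:\,d(x_1)\ne0}\ \ \bigcup_{x_2:\,(x_1,x_2)\in\mathcal X}\{\beta:d(x_1)(x_2-x_1)'\beta>0\}.$$

*(b) Every identified set is a finite union of open polyhedral cones. Every such union is the identified set for some two-period support and some strictly positive $\mu^*$.*

*(c) With $T=2$ and $k$ part of the input, deciding from rational $(\mathcal X,\mu^*)$ whether $\Theta_I\neq\varnothing$ is NP-hard.*

*Proof.* See Appendix A.

## 4 Computation

### 4.1 Main result

A *semidefinite representation* of a set $K$ is an identity
$$K=\{\pi(\xi):M_1(\xi)\succeq0,\dots,M_J(\xi)\succeq0\},$$
where $\pi$ and the symmetric matrices $M_j$ are affine in $\xi$. The dimension of $\xi$ and the number $J$ are finite but otherwise unrestricted.

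Following Averkov (2019), $\operatorname{sxdeg}K$ is the least possible size of the largest $M_j$, and it is infinite if no representation exists. Degree one corresponds to linear programming, and degree at most two to second-order cone programming.

**Assumption 3.** $\mathcal X=\mathcal S^T$ for a finite set $\mathcal S\subset\mathbb R^k$ with at least two points.

**Theorem 3** (Exact representation). *Under Assumptions 1–3,*
$$\operatorname{sxdeg}\mathcal M_\beta=\begin{cases}2,&T=2,\\ 2^{T-2}+1,&T\ge3\text{ and }x'\beta\text{ is constant on }\mathcal S,\\ \infty,&T\ge3\text{ and }x'\beta\text{ is not constant on }\mathcal S.\end{cases}$$

*Proof.* See Appendix A.

Two feedback patterns drive the lower bounds. The first makes the cell probabilities reveal $2^{T-1}$ moments of a latent response probability, so the required matrix size grows exponentially even at $\beta=0$. The second, for a binary covariate, is
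$$X_1=0,\qquad X_2=Y_1,\qquad X_3=1-Y_2 .$$
It yields the set in the following lemma.

**Lemma 3.** *The convex hull of the vectors*
$$(1,\ w,\ u,\ uw,\ uw^2,\ u^2,\ u^2w,\ u^3),\qquad u\ge0,\quad w\ge0,\quad u+w\le1,$$
*has no semidefinite representation.*

*Proof.* See Appendix A.

### 4.2 Discussion

**Remark 1** (Programs for the ADF). BLM's programs maximize $\mathbb E_{\mu^*}\phi-\zeta$ over a set $K$ of pairs $(\phi,\zeta)$. If one such program equals $\mathsf T(\beta)$ for all $\mu^*$, then $\mathcal M_\beta$ is an affine section of the dual cone of $K$. Duals of polyhedra are polyhedra, and duals of semidefinitely representable sets are representable (Gouveia and Netzer, 2011). Under Assumption 3, therefore, no fixed list of latent values makes BLM's linear program exact for all $\mu^*$. In the last case of Theorem 3, no semidefinite choice of $K$ does either.

**Remark 2** (Zero-probability cells). The proof uses deterministic feedback, but the last case of Theorem 3 also excludes representations that are exact only at strictly positive distributions. The uniform distribution lies in $\mathcal M_\beta$. Intersecting such a representation with the simplex and taking the closure would therefore give $\mathcal M_\beta$, and closures of representable sets are representable (Gouveia and Netzer, 2011).

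**Remark 3** (Scope). Theorem 3 concerns exact programs in which the observed distribution enters linearly. It does not preclude approximations, or procedures such as BLM's that adapt to $\mu^*$. Assumption 3 excludes time effects. The proofs cover some of them, as the next section shows, but we do not classify all supports.

## 5 A design with a time trend

BLM's numerical design has index $t-1+\beta X_t$ and $X_t\in\{0,1,2\}$. For two periods and their baseline distribution, they compute $\Theta_I=(-1/2,\infty)$.

The linear condition (3) excludes no coefficient there, because all drifts are positive and $X_2=X_1$ raises the index. The lower bound instead follows from Proposition 1. Given $X_1=0$, the covariate $X_2$ is uniform and independent of $Y_1$. Moreover $\Pr(Y_1=1)=\Phi(-1/\sqrt2)$ and $\Pr(Y_2=1\mid X_2=j)=\Phi(0.4j/\sqrt2)$. With all probabilities conditional on $X_1=0$:

- If $-1<\beta\le-1/2$, then $f\approx0.158$, whereas $\sqrt{n(m-f)}\approx0.013$.
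- If $\beta\le-1$, then $f\approx0.282$, whereas $m\approx0.080$.

The identified set need not be an interval on this support. If $\mu^*$ is close to a regular null distribution and $d(0),d(2)>0>d(1)$, Corollary 1(a) gives $\Theta_I=\{\beta:|\beta|>1\}$.

With three periods, this design has no second-order cone representation at any $\beta$. The proof of the finite lower bound needs only a binary tree of paths on which no index falls below the first, and the trend supplies one.

At $\beta=1$ it has no semidefinite representation. The paths $(2,1,0)$, $(2,1,1)$, $(2,2,0)$, and $(2,2,1)$ have indices $(2,2,2)$, $(2,2,3)$, $(2,3,2)$, and $(2,3,3)$, which is the pattern used to prove the last case of Theorem 3.

## Appendix A. Proofs

**Proof of Lemma 2.** At a full path, (1) says that the cells with $y_T=0$ and $y_T=1$ have shares $1-r$ and $r$. Coupling the two conditional distributions gives the first claim.

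For the second, write $p\in P_h$ as $\sum_g\lambda_gg$ with $\lambda_g\ge0$. The positive and negative terms of $\sum_g\lambda_ge_h(g)=0$ have the same absolute total $E$. If $E>0$, the terms of $p$ with $e_h(g)\neq0$ sum to
$$E^{-1}\sum_{e_h(g)>0>e_h(\tilde g)}\lambda_g\lambda_{\tilde g}\bigl(e_h(g)\tilde g-e_h(\tilde g)g\bigr).$$
Conversely, every listed vector lies in $P_h$. ∎

**Proof of Theorem 1.** Write $q=F(x_1'\beta)$, and let $e$ be the first-period functional in (1).

*Sufficiency.* A nonnegative vector on one path is a component exactly when it satisfies Manski's inequalities. Hence $\mathcal R_\beta\subseteq\mathcal C_\beta$. The condition on the levels gives $a_i,\tilde a_i\in\mathcal R_\beta$.

For $q\in(0,1)$, put $o=q/(1-q)$. Define source and sink vectors by
$$\sigma=b+oa,\qquad\tilde\sigma=\tilde b+\tilde a/o$$
for types 1–3. For type 4, define
$$\sigma=b+\frac{o}{1-o}\,a\quad(o<1),\qquad\tilde\sigma=\tilde b+\frac{\tilde a}{o-1}\quad(o>1).$$
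Substitution gives $e(\sigma)=1$ and $e(\tilde\sigma)=-1$. In each vector, the share of $Y_2=1$ is $0$, $q$, or $1$ according as the level is $-1$, $0$, or $+1$. For a link, $\sigma+\tilde\sigma$ is therefore a component. It equals
$$k_i(\theta)=\theta a_i+c_i+\theta^{-1}\tilde a_i,$$
where $\theta=o/(1-o)$ if the source has type 4, $\theta=o-1$ if the sink has type 4, and $\theta=o$ otherwise. In each case $\theta$ ranges over $(0,\infty)$.

If $\lambda_i>0$, the $i$th term of (2) equals $\lambda_ik_i(\alpha_i/\lambda_i)+(\tilde\alpha_i-\lambda_i^2/\alpha_i)\tilde a_i$, which lies in $\mathcal C_\beta$. If $\lambda_i=0$, it lies in $\mathcal R_\beta$.

*Necessity.* The vectors satisfying (2) form a convex cone, so it suffices to treat an extreme point $p$ of $\mathcal M_\beta$. By Lemma 1, $p$ is a component. If it lies on one path, it belongs to $\mathcal R_\beta$. Otherwise Lemma 2 gives
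$$p=\omega P+\tilde\omega\tilde P,\qquad\omega,\tilde\omega>0,\qquad e(P)>0>e(\tilde P).$$
Here $P=(1-r)\delta_{z^0}+r\delta_{z^1}$, and $\tilde P$ is the analogous vector on another path, with share $\tilde r$. The signs of $e$ force $0<q<1$.

We claim that $r,\tilde r\in\{0,q,1\}$. Suppose that $r\notin\{0,q,1\}$.

- If $r\ne\tilde r$, consider the linear combinations of $\delta_{z^0}$, $\delta_{z^1}$, and $\tilde P$ with $e=0$. They form a space of dimension at least two. Those near $p$ are components, because a small change in $r$ preserves its strict order relative to $0,q,\tilde r,1$.
- If $r=\tilde r$, vary $(\omega,\tilde\omega)$. This changes the share of $Y_1=1$ slightly and preserves its strict order relative to $r$. We again obtain components in a two-dimensional neighborhood of $p$.

Both cases contradict extremality. The argument for $\tilde r$ is the same.

Now $e(P)>0$ determines the type. If $r=0$ then $P=[10]$, and if $r=1$ then $P=[11]$. If $r=q$, then $\delta_{z^0}=[10]$, and either $\delta_{z^1}=[11]$, or $\delta_{z^1}=[01]$ with $q<1/2$. These are the four sources.

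Symmetrically, $\tilde P$ is a sink, and type 4 requires $q>1/2$. Monotonicity of $F$ gives the condition on the levels. Since $e(p)=0$, the vector $p$ is proportional to $\sigma+\tilde\sigma=k_i(\theta)$, which satisfies (2). ∎

**Proof of Proposition 1.** Take a component of mass one that starts at $x_1$. Let $q=F(x_1'\beta)$ and $\nu=p(E_-)$. Monotonicity gives $p(Y_2=1,E_-)\le q\nu$. Hence $f\le q\nu$ and $n\ge(1-\nu q/\nu)\nu=(1-q)\nu$ when $\nu>0$, and both bounds are trivial when $\nu=0$.

Also $p(Y_1=1,E_-)=q-m$ and $m\le1-\nu$, so
$$f\le m-q(1-\nu)\le(1-q)m .$$
Thus $m-f\ge qm\ge0$. If $f>0$, then $f^2\le q\nu(1-q)m\le n(m-f)$. Both inequalities pass to sums of components, the second by Cauchy–Schwarz. ∎

**Proof of Theorem 2.** *Part (a).* Let $p$ be a component of mass one. Draw $X$ from its covariate marginal, draw $U$ uniformly on $(0,1)$ and independently, and set $Y_t=\mathbb 1\{U\le F(X_t'\beta)\}$. The resulting distribution $\kappa$ lies in $\mathcal K_\beta$. By (1), both $(Dp)(h)$ and $(D\kappa)(h)$ equal
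$$\sum_{x:\,x^t=h}\bigl(F(x_{t+1}'\beta)-F(x_t'\beta)\bigr)\,p(X=x).$$
Summing over components proves the claim.

*Part (b).* The cone $\mathcal C_0$ is generated by the components with constant $F$, so $\mathcal C_0\subseteq\mathcal C_\beta\cap\ker D$. We first show that $\mu^0$ is interior to $\mathcal C_0$ relative to $\ker D$. If not, some linear functional $\phi$, nonzero on $\ker D$, is nonnegative on $\mathcal C_0$ and zero at $\mu^0$.

Fix $x_1$. Let $N_q$ be the space of signed vectors starting at $x_1$ that solve (1) with $F\equiv q$. The distribution of $(Y,X)$ given $(A,X_1=x_1)$ is a strictly positive element of $N_{q(A)}$, and $\phi$ vanishes on it almost surely. Small perturbations within $N_{q(A)}$ remain in $\mathcal C_0$, so $\phi$ vanishes on that space. By nondegeneracy, it vanishes on $N_q+N_{\tilde q}$ for some $q\ne\tilde q$.

The space $N_q$ contains $(1-q)\delta_{(\mathbf 0,x)}+q\delta_{(\mathbf 1,x)}$ for each path $x$ starting at $x_1$. Hence $N_q+N_{\tilde q}$ contains the unit mass at each constant-outcome cell.

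Take any $p\in\ker D$ starting at $x_1$. Adding signed masses at constant-outcome cells, we can make it satisfy (1) at all full paths with $F\equiv q$. The other equations then follow by backward induction, because
$$e_h(p)=\sum_{h'\text{ a successor of }h}e_{h'}(p)-(Dp)(h).$$
So $\phi$ vanishes on $\ker D$, a contradiction.

Now let $\mu$ satisfy (3). By Carathéodory's theorem, $D\mu=D\kappa$ for some $\kappa\in\mathcal K_\beta$ supported on cells with linearly independent drifts. There are finitely many such sets of cells, so $\|\kappa\|\le C\|D\mu\|$ with $C$ independent of $\beta$.

If $\mu$ is close to $\mu^0$, then $\mu-\kappa$ is close to $\mu^0$ and lies in $\ker D$. It therefore lies in $\mathcal C_0$. A unit mass at a threshold cell is a component, so $\kappa\in\mathcal C_\beta$. Hence $\mu\in\mathcal C_\beta$. ∎

**Proof of Corollary 1.** At a given $x_1$, a threshold cell with positive drift exists exactly when some $x_2$ raises the index. One with negative drift exists exactly when some $x_2$ lowers it. This proves (a).

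For (b), suppose that $\tilde\beta$ preserves every strict inequality between indices at $\beta$. Then every component at $\beta$ is a component at $\tilde\beta$, as BLM observe in their scalar design. So $\Theta_I$ is a union of the finitely many cones defined by these strict inequalities.

Conversely, the whole space is the identified set of a regular null distribution. By distributivity, any other finite union of open polyhedral cones can be written as $\bigcap_i\bigcup_l\{a_{il}'\beta>0\}$, with $a_{il}=0$ allowed. Choose distinct initial values $x_1^i$, and give $x_1^i$ the successors $x_1^i+a_{il}$. Mix a regular null distribution with a small mass on the cells with $y=(0,1)$, and apply (a).

For (c), membership is decided separately at each $x_1$ and does not depend on the total mass there. The neighborhood in Theorem 2(b) depends on $\mathcal X$ only through its tree of histories. Fix one rational distribution in it that has positive drift, for a root with three successors.

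Use a copy for each clause of a 3-SAT formula. The successors add or subtract the unit vectors corresponding to the clause's three distinct literals. By (a), $\Theta_I\ne\varnothing$ exactly when the formula is satisfiable. ∎

**Proof of Lemma 3.** Let $K$ be the convex hull, $\Delta$ the triangle, and $L$ the span of the eight monomials. Suppose that $K=\{\pi(\xi):M(\xi)\succeq0\}$. Step 1 is the factorization argument of Gouveia, Parrilo, and Thomas (2013) and Scheiderer (2018). Step 2 is a local version of the reduction to fractional powers in Bodirsky, Kummer, and Thom (2022).

*Step 1: a fixed space of square roots.* Restrict $\xi$ to the affine hull of the feasible set and remove the common kernel of the matrices. Then $M(\xi)$ is positive definite for some $\xi$. Append a diagonal entry equal to one. By semidefinite duality, every linear functional $\lambda$ that is nonnegative on $K$ satisfies
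$$\lambda(\pi(\xi))=\operatorname{tr}(BM(\xi))\quad\text{for all }\xi,\text{ for some }B\succeq0.$$

Choose a feasible semialgebraic selection $\xi(u,w)$ that projects to the monomial vector at $(u,w)\in\Delta$. Let $\mathcal U$ be the finite-dimensional span of the entries of $M(\xi(u,w))^{1/2}$. Its elements are semialgebraic. Since $\operatorname{tr}(BM)$ is the sum of the squared entries of $B^{1/2}M^{1/2}$, every $f\in L$ that is nonnegative on $\Delta$ is a sum of squares of elements of $\mathcal U$.

*Step 2: reduction to monomials.* Call $\chi\in\mathcal U$ *null* if, for every sufficiently small $u>0$, the function $\chi(u,\cdot)$ vanishes for all small $w>0$. Every other $\chi$ has a *leading exponent* $(a,b)\in\mathbb Q^2$, meaning that
$$\lim_{u\downarrow0}\lim_{w\downarrow0}\frac{\chi(u,w)}{u^aw^b}=c\ne0 .$$

To see this, note that $\chi$ satisfies a nonzero polynomial equation. For all but finitely many $u$, Puiseux's theorem shows that $\chi(u,\cdot)$ either vanishes near zero or is asymptotic to $c(u)w^b$. The exponent $b$ belongs to a fixed finite set determined by the Newton polygon. Each alternative holds on a semialgebraic set of $u$, so one holds for all small $u$. The function $c(u)$ is semialgebraic, so it is asymptotic to $cu^a$.

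Functions with distinct leading exponents are linearly independent modulo null functions, so only finitely many exponents occur in $\mathcal U$. Cancelling a shared leading term produces a null function or raises $(b,a)$ lexicographically. Gaussian elimination therefore yields a basis $\chi_1,\dots,\chi_n$ of $\mathcal U$ modulo null functions, with distinct exponents $(a_j,b_j)$ and $c=1$.

Choose a finite set $\Omega\subset(0,\infty)^2$ that separates linear combinations of the monomials of $L$, the monomials $u^{a_j}w^{b_j}$, and the pairwise products of the latter. Let $\alpha_\nu\downarrow0$, and let $\gamma_\nu\downarrow0$ sufficiently fast. For $(u,w)\in\Omega$, the points $(\alpha_\nu u,\gamma_\nu w)$ then lie in $\Delta$, all null functions eventually vanish at them, and
$$\chi_j^\nu(u,w)\equiv\frac{\chi_j(\alpha_\nu u,\gamma_\nu w)}{\alpha_\nu^{a_j}\gamma_\nu^{b_j}}\longrightarrow u^{a_j}w^{b_j}.$$

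Let $f\in L$ be nonnegative on $[0,\infty)^2$. Applying Step 1 to $f(u/\alpha_\nu,w/\gamma_\nu)\in L$ gives
$$f=(\chi^\nu)'G_\nu\chi^\nu\ \text{ on }\Omega,\qquad G_\nu\succeq0 .$$
The matrix $\sum_\Omega\chi^\nu(\chi^\nu)'$ has a positive definite limit, so $G_\nu$ is bounded. Passing to a subsequence gives an identity on $\Omega$, and hence on the open quadrant. Thus every such $f$ is a sum of $n$ squares of linear combinations of the fixed monomials $u^{a_j}w^{b_j}$.

*Step 3: an obstruction.* For $0<\varepsilon\le1$, put
$$\ell=u-w-1,\qquad f_\varepsilon=u\ell^2-\varepsilon\ell+\tfrac14\varepsilon^2u\in L .$$
On the quadrant, every term is nonnegative where $\ell\le0$. Where $\ell>0$, we have $u>1$ and so $f_\varepsilon\ge u(\ell-\varepsilon/2)^2$. Thus Step 2 applies.

Let $d$ be a common denominator of the exponents, and substitute $u=\sigma^d$ and $w=\tau^d$. Then $f_\varepsilon=\|g_\varepsilon\|^2$ for a vector $g_\varepsilon$ of $n$ Laurent polynomials in $(\sigma,\tau)$ with exponents in a fixed finite set. Lowest-order terms cannot cancel in a sum of squares, so these are polynomials. Their coefficients are bounded because $f_\varepsilon$ is uniformly bounded on the unit square.

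Dividing by $\ell=\sigma^d-\tau^d-1$ as polynomials in $\tau$, write
$$g_\varepsilon=\ell P_\varepsilon+\varepsilon Q_\varepsilon,\qquad\deg_\tau Q_\varepsilon<d .$$
The degrees are bounded, and so are the coefficients of $P_\varepsilon$.

On the arc $\{\ell=0,\ \sigma>0,\ 0\le\tau\le1\}$, we have $\|Q_\varepsilon\|^2=\sigma^d/4$. The polynomial $\ell$ is irreducible, because it defines a smooth projective plane curve. Hence no nonzero polynomial of $\tau$-degree below $d$ vanishes on this arc. It follows that the coefficients of $Q_\varepsilon$ are bounded too.

Take a sequence $\varepsilon\downarrow0$ along which $P_\varepsilon\to P$ and $Q_\varepsilon\to Q$. Expanding $\|g_\varepsilon\|^2=f_\varepsilon$ gives
$$\ell^2\bigl(\|P_\varepsilon\|^2-\sigma^d\bigr)+\varepsilon\ell\bigl(1+2P_\varepsilon'Q_\varepsilon\bigr)+\varepsilon^2\bigl(\|Q_\varepsilon\|^2-\tfrac14\sigma^d\bigr)=0 .$$
In the limit, $\|P\|^2=\sigma^d$, so $P$ vanishes on $\sigma=0$.

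Dividing by $\varepsilon$ before taking the limit shows that $\ell(1+2P'Q)$ is a limit of multiples of $\ell^2$ of bounded degree. It is therefore a multiple of $\ell^2$, so $\ell$ divides $1+2P'Q$. Setting $\sigma=0$, we conclude that $1+\tau^d$ divides $1$, which is impossible. ∎

**Proof of Theorem 3.** Affine sections, linear images, and finite sums do not increase the semidefinite extension degree. Because $\mathcal M_\beta$ is compact, homogenizing a representation shows that $\mathcal M_\beta$ and $\mathcal C_\beta$ have the same degree.

Put $N=2^{T-1}$. For a compact interval $I$, let $H(I)$ be the cone generated by $\{(1,q,\dots,q^N):q\in I\}$. We use two known facts.

- $H(I)$ is described by Hankel matrix inequalities of sizes $N/2+1$ and $N/2$ (Karlin and Studden, 1966). If $I$ is a point, it is a ray.
- $\operatorname{sxdeg}H([0,1])\ge N/2+1$ (Averkov, 2019, Corollary 14).

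*Step 1: the degree is always at least $2^{T-2}+1$.* Choose distinct $x^-,x^+\in\mathcal S$ with $(x^-)'\beta\le(x^+)'\beta$. Number the paths in $\{x^-\}\times\{x^-,x^+\}^{T-1}$ lexicographically by $j=0,\dots,N-1$.

The paths extending a history $h$ of length below $T$ form a block of consecutive numbers. Let $j(h)$ be the first number in the second half of that block. The map $h\mapsto j(h)$ is a bijection onto $\{1,\dots,N-1\}$. Write $t(j)$ for the length of the history corresponding to $j$.

Keep two cells on path $j$:

- $z_j^0$ has $y_t=1$ only at $t=t(j)$, except that $z_0^0$ has all outcomes zero.
- $z_j^1$ has $y_t=0$ only at $t=t(j+1)$, except that $z_{N-1}^1$ has all outcomes one.

Let $\mathcal Q$ be the section of $\mathcal C_\beta$ consisting of the vectors on these cells with $\sum(y_t-y_1)\mu(y,x)=0$ for every $t$. For a component on these cells, with $q=F((x^-)'\beta)$, equation (1) gives
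$$\sum(y_t-y_1)p(y,x)=\sum_{|h|=t}\bigl(F(s(h))-q\bigr)\,p(X^t=h)\ge0 .$$
So $\mathcal Q$ is generated by the components on these cells with $F\equiv q$, for $q\in[0,1]$.

For such components, the equations at full paths are $(1-q)p(z_j^1)=qp(z_j^0)$. Given these, the equation at a history $h$ of length $t<T$ is $\sum_{x^t=h}(y_t-y_T)p(y,x)=0$. Only two cells in its block have $y_t\ne y_T$, so this equation reads
$$p(z^0_{j(h)})=p(z^1_{j(h)-1}).$$
The nonnegative solutions are the multiples of
$$p(z_j^i)=q^{j+i}(1-q)^{N-j-i}.$$
These polynomials span all polynomials of degree at most $N$. Hence $\mathcal Q$ is linearly isomorphic to $H([0,1])$, which proves the bound. Together with Theorem 1, this settles $T=2$.

*Step 2: a constant index.* Here $F\equiv q$. We claim that each history $h$ of length $t$ has a finite list of pairs $(g,I)$ with the following properties.

- $g$ is a vector of polynomials in $q$, and $I\subseteq[0,1]$ is a compact interval.
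- For each $q$, the vectors $g(q)$ with $q\in I$ generate $P_h$.
- $g$ has degree at most $2^{T-t}$, and its total mass has degree at most $2^{T-t}-1$.

Lemma 2 gives the claim at $t=T$. Suppose that it holds for the successors of $h$, with degree bound $r$. For their generators, $e_h(g)=\sum y_tg-q\sum g$ has degree at most $r$. Therefore $e_h(g)\tilde g-e_h(\tilde g)g$ has degree at most $2r$, and its mass has degree at most $2r-1$. The sign conditions in Lemma 2 cut out finitely many compact intervals, possibly points. The claim follows by induction.

At $t=1$, it expresses $\mathcal C_\beta$ as a finite sum of linear images of cones $H(I)$. The degree is thus at most $2^{T-2}+1$.

*Step 3: a nonconstant index and $T\ge3$.* Choose $x^-,x^+$ with $(x^-)'\beta<(x^+)'\beta$. Keep the eight cells in $\{0,1\}^T\times\{x^-,x^+\}^T$ for which

- $x_1=x^-$;
- $x_2=x^+$ if and only if $y_1=1$;
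- $x_3=x^+$ if and only if $y_2=0$;
- $(y_t,x_t)=(y_3,x_3)$ for $t>3$.

By Lemma 1, the distributions in $\mathcal M_\beta$ supported on these cells are the mixtures of components supported on them.

Put $u=F((x^-)'\beta)$ and $v=F((x^+)'\beta)$, so that $0\le u\le v\le1$. On these cells, $x^t$ and $y^{t-1}$ determine each other for $t\le3$, and the equations (1) for $t>3$ repeat those for $t=3$. Hence (1) says that, given past outcomes, $Y_t=1$ has probability $u$ at $x^-$ and probability $v$ at $x^+$. Each pair $(u,v)$ determines exactly one component of mass one, with these probabilities of initial outcome strings:

| String | $1$ | $11$ | $111$ | $101$ | $01$ | $011$ | $001$ |
|---|---|---|---|---|---|---|---|
| Probability | $u$ | $uv$ | $u^2v$ | $uv(1-v)$ | $u(1-u)$ | $u^2(1-u)$ | $(1-u)^2v$ |

Together with the total mass, these polynomials span $1,v,u,uv,uv^2,u^2,u^2v,u^3$. With $w=1-v$, this is the space $L$ of Lemma 3, and $(u,w)$ ranges over the triangle of that lemma.

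The set in Lemma 3 is therefore a linear image of an affine section of $\mathcal M_\beta$. Hence $\mathcal M_\beta$ has no semidefinite representation. ∎
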